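# Local Maxima of the Heavy-Tailed p-Spin Spherical Model: A Linear Count for p = 3 and Small Tail Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local maxima of spherical spin glass Hamiltonians with i.i.d. symmetric couplings of tail exponent $\alpha<2$, assuming that the logarithm of the modulus of a coupling has a bounded density. With Gaussian couplings, the pure $3$-spin model has exponentially many local maxima. We prove that if $\alpha$ is below a small absolute constant, which we do not compute, it has only $(4/9+o(1))n$ of them, in probability. Each is concentrated on at most six spins, and their energies follow a Fréchet law. For every $p\ge3$ and every $\alpha<2$, we construct $(c_p-o(1))n^{p-2}$ local maxima of the pure $p$-spin model, where $c_p=2^{p+1}/(p(p-1)\,p!)$. The matching upper bound is proved only for $p=3$ and small $\alpha$. For finite mixtures with a $2$-spin term and every $\alpha<2$, the number of local maxima converges in law to an explicit finite random variable.

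## 1. Introduction

The number of local maxima is a basic measure of the ruggedness of a spin glass. For the spherical pure $p$-spin model with Gaussian couplings and $p\ge3$, Auffinger, Ben Arous and Černý [1] computed the exponential growth rate of its mean. Together with Subag's second moment calculation [14], their work shows that the number is also exponentially large with high probability.

**The single-monomial picture and its limits.** Kim [6] studied the model whose couplings have tail exponent $\alpha<2$. The largest couplings then sit on disjoint sets of spins. One of them determines the ground state and, at low temperature, the Gibbs measure. This reduction to non-intersecting monomials describes the landscape at the energy scale of the ground state. It does not count local maxima, because their energies can be smaller by a power of $n$. At such energies the relevant monomials intersect, and a local maximum could be spread over all the spins.

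**Heavy tails: how many local maxima remain?** We prove the following.

- For $p=3$ and small $\alpha$, the total number of local maxima, at all energies, is $(4/9+o(1))n$. The constant does not depend on $\alpha$ or on the law of the couplings.
- For $p\ge3$ and $\alpha<2$, almost every coupling that exceeds all those sharing at least $p-2$ of its spins creates $2^{p-1}$ local maxima.
- For $\alpha<2$, adding a $2$-spin term of any fixed strength to a finite mixture leaves a tight number of local maxima.

**Context and related works.** The free energy is universal under a finite $2p$-th moment [11], and is governed by extreme couplings when the tail exponent is below $2p$ [7]. Universality of the annealed complexity is studied by Chen, Lu and Sen [3] and by Kim [8], who also obtains lower bounds from a single large coupling. Those results concern expected counts on the exponential scale, in the Gaussian normalization. Siu [12] determines the topology of the landscape for diagonal forms, whose monomials do not intersect. We know of no earlier count of local maxima for $p\ge3$ with infinite-variance couplings.

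Several ideas below come from elsewhere. The Hessian bound in Section 2 follows Soshnikov's observation [13] that the largest entry of a heavy-tailed matrix determines its norm. Lemma 2.2 is the usual count of local optima in an uncorrelated landscape [5], and locally dominant edges are familiar from greedy matching [9]. Inequality (3.4) is a signed version of the easy half of Cheeger's inequality. Appendix B uses the reduction of [6].

### 1.1 Main result

**Definition 1.1 (Hamiltonian).** Throughout, $J$ is a symmetric random variable such that $\log|J|$ has a bounded density and
$$\bar F(u):=\mathbb P(|J|>u)=L(u)u^{-\alpha},\qquad 0<\alpha<2,$$
with $L$ slowly varying. Let $(J_I)_{I\subset[n]}$ be independent copies of $J$, and choose $b_{n,p}$ with $\bar F(b_{n,p})=\binom np^{-1}$. As in [6], the pure $p$-spin Hamiltonian is
$$H_{n,p}(\sigma)=n^{-(p-2)/2}\,b_{n,p}^{-1}\sum_{|I|=p}J_I\sigma_I,\qquad \sigma_I=\prod_{i\in I}\sigma_i,\qquad \sum_i\sigma_i^2=n .$$
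Let $\mathcal N_{n,p}$ be its number of local maxima, degenerate ones included. We identify $\sigma$ with the unit vector $x=\sigma/\sqrt n$ and measure distances in $x$.

**Definition 1.2 (Locally dominant sets and poles).** For a $p$-set $I$, let $\mathcal B(I)$ be the family of $p$-sets $I'$ with $|I\cap I'|\ge p-2$. We call $I$ *locally dominant* if $|J_I|>|J_{I'}|$ for every other $I'\in\mathcal B(I)$. The *poles* of $I$ are the $2^{p-1}$ unit vectors $x$ with $|x_i|=p^{-1/2}$ for $i\in I$ and $J_Ix_I>0$.

"With high probability" means with probability tending to one.

**Theorem 1.3 (Linear count).** *There is an absolute constant $\alpha_0>0$ such that, for $\alpha<\alpha_0$,*
$$\frac{\mathcal N_{n,3}}{n}\longrightarrow\frac49\qquad\text{in probability.}$$
*Moreover, the following hold with high probability.*

- *Every local maximum of $H_{n,3}$ lies within $1/n$ of a unit vector with at most six nonzero coordinates.*
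- *With at most $\sqrt n$ exceptions, the local maxima lie within $1/n$ of distinct poles of locally dominant triples.*

A typical local maximum therefore has energy smaller than the ground state energy by a factor $b_{n,2}/b_{n,3}=n^{-1/\alpha+o(1)}$.

**Corollary 1.4 (Energy distribution).** *For $\alpha<\alpha_0$ and $t>0$, the proportion of local maxima of $H_{n,3}$ with energy at most $3^{-3/2}\,t\,n\,b_{n,2}/b_{n,3}$ converges in probability to $\exp(-3t^{-\alpha})$.*

The lower bound holds in every degree and on the whole range of $\alpha$.

**Theorem 1.5 (Lower bound).** *Let $p\ge3$ and $0<\alpha<2$. All but $o_{\mathbb P}(n^{p-2})$ of the poles of locally dominant sets lie within $n^{-1/2}$ of a nondegenerate local maximum. Consequently, for every $\epsilon>0$, with high probability*
$$\mathcal N_{n,p}\ge(c_p-\epsilon)\,n^{p-2},\qquad c_p=\frac{2^{p+1}}{p(p-1)\,p!}.$$

**Theorem 1.6 (Mixtures with a quadratic term).** *Let $0<\alpha<2$ and $H_n=\sum_{p=2}^P\gamma_pH_{n,p}$, with $P$ and $\gamma_p\ge0$ fixed and $\gamma_2>0$. The number of local maxima of $H_n$ converges in law to*
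$$2+\sum_{p=3}^P2^{p-1}Z_p .$$
*Here, given an exponential variable $E$ of mean one, the $Z_p$ are independent Poisson variables with means $(\gamma_p/\gamma_2)^\alpha p^{-\alpha(p-2)/2}E$.*

**Remark 1.7.** Our $\alpha_0$ is small and is not made explicit. We do not determine how far in $\alpha$ the linear count persists. We conjecture that Theorem 1.5 is sharp for every $p$ when $\alpha$ is small, but prove this only for $p=3$.

### 1.2 Sketch of proof

The main task is the upper bound for $p=3$. At a local maximum, the second-order condition forces expansion: any set of spins carrying an intermediate share of the squared norm must interact strongly with its complement. It also bounds each spin by a multiple of the reciprocal of its largest coupling, with rare exceptions.

For small $\alpha$, the largest coupling at a typical spin exceeds the sum of all the others by a large factor. Following large couplings therefore produces sets that interact weakly with their complements. Expansion forces almost all of the norm into one such set, and a counting argument shows that its monomials form at most one cycle.

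Test vectors then reduce the support to one monomial or to a cycle of two or three monomials. Finally, an identity special to cubic forms shows that each of these configurations is close to at most one local maximum.

### 1.3 Organization of the paper

Section 2 constructs local maxima near a single monomial. Section 3 classifies the local maxima of a cubic form under deterministic sparsity conditions. Section 4 verifies these conditions and proves Theorems 1.3 and 1.5. Appendix A proves two elementary lemmas, and Appendix B proves Theorem 1.6.

## 2. Model description and single monomial analysis

For the pure model it suffices to study $h(x)=\sum_{|I|=p}J_Ix_I$ on the unit sphere. We write $x|_U$ for the vector equal to $x$ on $U$ and to zero elsewhere. Put $b=b_{n,2}=n^{2/\alpha+o(1)}$. Regular variation gives
$$\bar F(n^cb)=n^{-2-c\alpha+o(1)}\qquad\text{for fixed }c>-2/\alpha.\tag{2.1}$$
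We use Potter's bounds and Karamata's theorem [2], and the Poisson limit of extreme order statistics [10]. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *Let $x$ be a local maximum of a nonzero multilinear form $h$ of degree $p$ on the unit sphere. Then $\lambda=ph(x)$ is positive and $\nabla h(x)=\lambda x$. The matrix $M=\nabla^2h(x)/\lambda$ satisfies*
$$Mx=(p-1)x,\qquad A:=\mathrm{Id}+(p-2)xx^{T}-M\succeq0 .$$

**Lemma 2.2.** *For $p\ge3$ and $t\in(0,\infty]$, in probability,*
$$n^{2-p}\,\#\{I\text{ locally dominant}:|J_I|\le tb\}\longrightarrow 2^{1-p}c_p\exp\Big(-\tbinom p2t^{-\alpha}\Big).$$

Let $m_I$ be the largest modulus of a coupling in $\mathcal B(I)\setminus\{I\}$.

**Proposition 2.3.** *Fix $p\ge3$ and $\eta\in(0,1/2)$, and condition on $J_I$. Uniformly over $\eta b\le|J_I|\le b/\eta$, the following holds with high probability. If $m_I\le(1-2\eta)|J_I|$, then every pole of $I$ is within $n^{-1/2}$ of a nondegenerate local maximum.*

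*Proof.* Let $s$ be $\sqrt p$ times a pole. Write $f=h/|J_I|=f_0+\dots+f_p$, where $f_r$ collects the monomials with $r$ indices outside $I$. Set
$$g=\nabla f_1(s),\qquad z=s+g,\qquad Q=\nabla^2f_2(s),\qquad \nu=n^{-1/\alpha}.$$
Both $g$ and $Q$ are supported outside $I$. Write $X\prec a$ if, for every $\epsilon>0$, $X\le n^\epsilon a$ with high probability.

For $\theta<\alpha$ and deterministic vectors $a_{I'}$ in a Euclidean space, averaging first over the signs gives
$$\mathbb E\Big\|\sum J_{I'}a_{I'}\Big\|^\theta\le\mathbb E\Big(\sum J_{I'}^2\|a_{I'}\|^2\Big)^{\theta/2}\le\mathbb E|J|^\theta\sum\|a_{I'}\|^\theta.\tag{2.2}$$
Taking $\theta$ close to $\alpha$ shows that the coefficient vector of $f_1$ has norm $\prec\nu$. Hence $|g|\prec\nu$, all derivatives of $f_1$ at $z$ have norm $\prec\nu$, and $|\nabla f_1(z)-g|\prec\nu^2$.

The coordinates of $g$ are independent and satisfy $\mathbb E|g_j|^\theta\le Cb^{-\theta}$. They are also independent of $f_r$ for $r\ge2$. For such $r$, consider the part of $\nabla^kf_r(z)$ in which exactly $i\le\min(k,r)$ derivatives fall outside $I$. By (2.2), its Frobenius norm has $\theta$-th moment at most $Cn^rb^{-\theta(r-i+1)}$, so this norm is $\prec\nu^{r+2-2i}$. Let $M_0$ be the direct sum of $ss^T-\mathrm{Id}$ on $I$ and $Q$ on its complement. We obtain
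$$|\nabla f(z)-z|\prec\nu^2,\qquad\|\nabla^2f(z)-M_0\|\prec\nu,\qquad\|\nabla^kf(z)\|\prec\nu^{2-k}\quad(k\ge3).$$
By Taylor expansion, $\|\nabla^2f-M_0\|\prec\nu^{1/2}$ uniformly on the ball of radius $\nu^{3/2}$ around $z$.

Each entry $|J_I|Q_{jk}$ is a signed sum of $\binom p2$ couplings. For fixed $\epsilon$, those of modulus above $\epsilon b$ sit on disjoint pairs $\{j,k\}$ with high probability. By Karamata's theorem, the others form a matrix with expected squared Frobenius norm $O(\epsilon^{2-\alpha}b^2)$. Thus $|J_I|\,\|Q\|_{\rm op}\le m_I+o_{\mathbb P}(b)$, and we may assume $\|Q\|_{\rm op}\le1-\eta$.

Now $\|(\mathrm{Id}-M_0)^{-1}\|_{\rm op}\le1/\eta$. With high probability,
$$y\mapsto y+(\mathrm{Id}-M_0)^{-1}(\nabla f(y)-y)$$
is therefore a contraction of the above ball into itself. Its fixed point satisfies $\nabla f(y)=y$ and $|y-s|\prec\nu$. The matrix $\nabla^2f(y)$ has only one eigenvalue above $1-\eta/2$, and $y$ is an eigenvector with eigenvalue $p-1$. So $y/|y|$ is a nondegenerate local maximum. Since $1/\alpha>1/2$, it lies within $n^{-1/2}$ of the pole. ∎

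## 3. Energy landscape of sparse cubic forms

This section is deterministic. We take $p=3$, nonzero couplings $J_I$, a scale $b>0$, and integers $n\ge\kappa\ge20$.

### 3.1 Sparse arrays and elementary solutions

An *edge* is a triple with $|J_I|\ge n^{-\kappa}b$. The *incidence graph* of a family of edges joins each edge to its three vertices. A connected family with $e$ edges and $v$ vertices has *rank* $2e-v+1$, the dimension of the cycle space of this graph. An *$\ell$-cycle*, $\ell\ge2$, is a cycle of the incidence graph passing through $\ell$ edges. When it has rank one, we write its edges as
$$I_r=\{v_r,v_{r+1},c_r\},\qquad r\in\mathbb Z/\ell\mathbb Z,$$
with all $2\ell$ vertices distinct, and put $J_r=J_{I_r}$.

**Definition 3.1 (Elementary solutions).** Let $F$ be one edge, or a cycle of length $2$ or $3$ and rank one. An *elementary solution* on $F$ is a vector $y$ supported on the vertices of $F$, with $J_Iy_I>0$ for all $I\in F$, and with the following moduli. For one edge $I$, $|y_i|=1/|J_I|$. For a cycle, $|y_{c_r}|=|J_ry_{v_r}y_{v_{r+1}}|$ and
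$$y_{v_r}^2=\frac1{J_1^2+J_2^2}\quad(\ell=2),\qquad y_{v_r}^2=\frac{J_{r-1}^2+J_r^2-J_{r+1}^2}{2J_{r-1}^2J_r^2}\quad(\ell=3).\tag{3.1}$$
For $\ell=3$ we require the right-hand sides to be positive.

Substitution shows that $\nabla h_F(y)=y$, where $h_F=\sum_{I\in F}J_Ix_I$. An edge has four elementary solutions, proportional to its poles. A cycle has at most eight.

**Definition 3.2 (Routes).** Put $\delta=10^{-6}$ and $T_i=\max_{I\ni i}|J_I|$. An edge $I\ni i$ is *open at $i$* if
$$\sum_{\text{edges }I'\ni i:\ |J_{I'}|\le|J_I|}|J_{I'}|>\delta T_i .$$
A vertex is *crowded* if at least two edges are open at it. A *route* is a sequence of distinct edges $I_1,\dots,I_\ell$, with distinct vertices $v_r\in I_r\cap I_{r+1}$, such that each $I_r$ with $r\ge2$ is open at $v_{r-1}$ or at a crowded vertex.

The largest edge at $i$ is open at $i$. The edges at $i$ that are not open there have total modulus at most $\delta T_i$. Any single edge is a route, and so is any interval of a route.

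Let $\Psi$ be the finite list consisting of the function $uv/w$ and the functions that express the numbers $1/|y_i|$ in Definition 3.1 through the moduli of the couplings of $F$. It includes $u$ and $\sqrt{u^2+v^2}$, and each member has at most three arguments.

**Definition 3.3.** The array $(J_I)$ is *$\kappa$-sparse* if the following hold.

- **(S1)** Every vertex lies in at least two triples with $|J_I|\ge b/n$.
- **(S2)** No triples with $|I\cap I'|=2$ satisfy both $|J_I|\ge n^{-2}b$ and $|J_{I'}|\ge n^3b$.
- **(S3)** We have $\big|\log|J_I|-\log\psi\big|\ge n^{-13}$ whenever $\psi\in\Psi$ is evaluated, and defined, at the moduli of distinct triples other than $I$.
- **(S4)** Every connected union of at most $50$ routes has rank at most one.

Let $\mathcal Y$ be the set of elementary solutions on locally dominant edges, $2$-cycles and $3$-cycles. For a local maximum $x$, write $\lambda(x)=3h(x)$. The rest of this section proves the following.

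**Proposition 3.4.** *There is an absolute constant $\kappa$ such that, for $n\ge\kappa$ and every $\kappa$-sparse array, there is an injection $x\mapsto y(x)$ from the local maxima into $\mathcal Y$ with $|x-\lambda(x)y(x)|\le n^{-2}$.*

### 3.2 Closed sets and localization

Assume that the array is $\kappa$-sparse. If $\{i,j,k\}$ and $\{i,j,l\}$ are distinct edges, we call $k$ and $l$ the *tips* of this $2$-cycle. A vertex set $U$ is *closed* if it contains every edge $I$ that meets $U$ and has one of these properties:

- $I$ is open at a vertex of $U$;
- $I$ is open at a crowded vertex;
- $I$ contains a tip.

Unions of closed sets are closed. Let $O(a)$ be the smallest closed set containing the vertex $a$.

**Lemma 3.5.** *For every vertex $a$ there is a closed set $S\supset O(a)$ with the following properties. The edges inside $S$ are connected and cover $S$. The edges meeting $S$ have rank at most one. No edge has exactly two vertices in $S$.*

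*Proof.* Every vertex of $O(a)$ is reached by a chain $I_1,I_2,\dots$ with $v_0=a\in I_1$ and $v_r\in I_r\cap I_{r+1}$, in which each $I_r$ is open at $v_{r-1}$, is open at a crowded vertex, or contains a tip. In a shortest chain, the edges are distinct and so are the $v_r$. Cutting it before each edge containing a tip splits it into routes.

The chain meets the tips of at most one $2$-cycle. Otherwise, take a shortest interval of it that meets tips of two different $2$-cycles. This interval is a union of at most two routes. Together with the two cycles it contradicts (S4).

If the chain meets a tip, the corresponding $2$-cycle lies in $O(a)$. We can replace the part of the chain strictly between the first and last edges containing tips by that $2$-cycle. Thus every vertex of $O(a)$ is connected to $a$ by a union of at most five routes inside $O(a)$.

If some edge has exactly two vertices in $O(a)$, let $a'$ be its third vertex and put $S=O(a)\cup O(a')$. Otherwise put $S=O(a)$. The edges inside $S$ are connected and cover $S$. Each edge meeting $S$ belongs to a connected union of at most $12$ routes that contains $a$ and consists of edges meeting $S$.

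For every node $u$ of the incidence graph of the edges meeting $S$, choose a walk $P_u$ from $a$ to $u$ in such a union. The closed walks formed by $P_u$, an incidence $uu'$, and the reverse of $P_{u'}$ span the cycle space. Any two of them lie in a connected union of at most $48$ routes. By (S4) no two are independent, so the rank is at most one.

If $a'$ was used, the edges inside $S$ already contain a cycle. An edge with exactly two vertices in $S$ would then create a second one. ∎

Fix a local maximum $x$, with $\lambda$, $M$ and $A=\mathrm{Id}+xx^T-M$ as in Lemma 2.1. Put
$$K_I=J_I/\lambda,\qquad f=h/\lambda,\qquad w_I=K_Ix_I,\qquad\mu(U)=\sum_{i\in U}x_i^2,\qquad W_k(U)=\sum_{|I\cap U|=k}w_I .$$
We call $w_I$ the *weight* of $I$. Since $M\preceq2\,\mathrm{Id}$ has zero diagonal, $|M_{ij}|\le2$. Also $\|A\|_{\rm op}\le\operatorname{tr}A=n+1$. The equation $\nabla f(x)=x$ gives
$$x_i^2=\sum_{I\ni i}w_I,\qquad\mu(U)=W_1(U)+2W_2(U)+3W_3(U),\qquad\sum_Iw_I=\tfrac13 .\tag{3.2}$$
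Since $\langle x|_U,Mx|_U\rangle=2W_2(U)+6W_3(U)$, we have
$$\langle x|_U,(\mathrm{Id}-M)x|_U\rangle=W_1(U)-3W_3(U).\tag{3.3}$$
Say that a triple *crosses* $U$ if it meets both $U$ and $U^c$. By (3.2) and (3.3), the inequality $\langle x|_U,Ax|_U\rangle\ge0$ becomes
$$\mu(U)\big(1-\mu(U)\big)\le2\sum_{I\text{ crosses }U}w_I .\tag{3.4}$$

**Lemma 3.6.** *We have $\lambda\ge n^{-2}b$, so $|K_I|\le n^{2-\kappa}$ if $I$ is not an edge. For $k\in I$ we have $|K_Ix_k|\le3$ if $k$ is not a tip, and $|K_Ix_k|\le n^6$ in all cases.*

*Proof.* Choose $k$ with $|x_k|\ge n^{-1/2}$. By (S4), $k$ is a tip of at most one $2$-cycle. So (S1) gives an edge $\{i,j,k\}$ of modulus at least $b/n$ that is the only edge containing $\{i,j\}$. Then
$$2\lambda\ge\lambda|M_{ij}|\ge(n^{-3/2}-n^{1-\kappa})\,b\ge2n^{-2}b .$$
This also settles both bounds on $|K_Ix_k|$ for non-edges.

Now let $I=\{i,j,k\}$ be any edge. If no other edge contains $\{i,j\}$, then $|K_Ix_k|\le|M_{ij}|+n^{3-\kappa}\le3$. Otherwise $k$ is a tip, the other edge $I'=\{i,j,l\}$ is unique by (S4), and $|K_Ix_k+K_{I'}x_l|\le3$. By (S2), one of $|K_I|$ and $|K_{I'}|$ is at most $n^5$. ∎

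**Proposition 3.7 (Localization).** *There is a set $S$ as in Lemma 3.5 with $\mu(S^c)\le n^{6-\kappa}$.*

*Proof.* Let $U$ be closed and let $I$ be an edge crossing $U$. For $i\in I$, put $c_{i,I}=\delta^{1/3}$ if $I$ is open at $i$, and $c_{i,I}=\delta^{-2/3}$ otherwise. The edge is not open at its vertices in $U$, so $\prod_{i\in I}c_{i,I}\ge1$. By the AM–GM inequality,
$$|w_I|\le\tfrac13|K_I|\sum_{i\in I}c_{i,I}|x_i|^3 .$$
A crossing edge is open only at uncrowded vertices. Hence, for fixed $i$, the sum of $c_{i,I}|J_I|$ over crossing edges $I\ni i$ is at most $\delta^{1/3}T_i+\delta^{-2/3}\delta T_i=2\delta^{1/3}T_i$. A crossing edge contains no tip, so its vertices satisfy $T_i|x_i|\le3\lambda$. The crossing edges therefore have total absolute weight at most $2\delta^{1/3}=0.02$.

The non-edges have total absolute weight at most $n^{5-\kappa}$. By (3.4), every closed $U$ satisfies $\mu(U)\le0.05$ or $\mu(U)\ge0.95$. Apply this to $O(1)\cup\dots\cup O(a)$ for $a=1,\dots,n$. The mass must jump from one range to the other, so $\mu(O(a))\ge0.9$ for some $a$.

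Take $S\supset O(a)$ from Lemma 3.5. Every edge crossing $S$ has the form $\{i,j,k\}$ with $i\in S$ and $j,k\notin S$. It is not open at $i$ and contains no tip, so its weight has modulus at most $3\delta|x_jx_k|$. Each $j\notin S$ lies in at most two such edges, since three would give rank at least two. Now (3.4) gives
$$0.9\,\mu(S^c)\le6\delta\,\mu(S^c)+2n^{5-\kappa}.\qquad∎$$

### 3.3 Classification of local maxima

To avoid tracking exponents, consider a sequence of $\kappa$-sparse arrays with $n\ge\kappa\to\infty$, each with a local maximum $x$. A quantity is *negligible* if it is $O(n^{-c})$ for every fixed $c$. It is *visible* if it is eventually at least $n^{-c}$ for some fixed $c$. We write $u\approx u'$ if $u-u'$ is negligible, uniformly over any free indices. An edge is called negligible or visible if its weight is.

Negligibility is preserved by sums of polynomially many terms and by division by visible quantities. Along a subsequence, any given nonnegative quantity is negligible or visible. We pass to such subsequences finitely many times, applying the dichotomy to the heaviest or lightest member when a family of edges is involved.

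**Proposition 3.8.** *Along a subsequence there is $y\in\lambda\mathcal Y$ such that $x\approx y$ and*
$$\mathrm{Id}+2yy^T-\nabla^2f(y)\succeq\gamma\,\mathrm{Id}\qquad\text{with }\gamma\text{ visible}.\tag{3.5}$$

*Proof.* Take $S$ from Proposition 3.7, and let $G$ be the family of edges inside $S$. By Lemma 3.6,
$$K_{ijk}x_jx_k\approx0\qquad\text{whenever }x_k\approx0.\tag{3.6}$$
Non-edges have negligible coefficients, so $w_I\approx0$ for all $I\notin G$.

*Step 1: the weights are almost nonnegative.* Let $I\in G$. Since $G$ has at most one cycle, one of the three incidences of $I$ is a bridge of the incidence graph. Removing it cuts off a vertex set crossed by $I$ and by no other member of $G$. By (3.4), the negative part of $w_I$ is negligible, uniformly in $I$.

It follows from (3.2) that a visible edge has visible $|x_i|$ at all its vertices. By Lemma 3.6, both $|K_I|$ and $1/|K_I|$ are then visible.

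*Step 2: a separation test.* Let $G'\subset G$ omit only negligible edges. Let $U_1,U_2$ be disjoint sets such that no member of $G'$ meets both, and no member of $G'$ meets either in exactly one vertex. The vector
$$\xi=\mu(U_2)\,x|_{U_1}-\mu(U_1)\,x|_{U_2}$$
is orthogonal to $x$. The cross term $\langle x|_{U_1},Mx|_{U_2}\rangle=\sum_Iw_I|I\cap U_1||I\cap U_2|$ is negligible. So (3.3) gives
$$0\le\langle\xi,A\xi\rangle\approx-3\mu(U_2)^2W_3(U_1)-3\mu(U_1)^2W_3(U_2).$$
By Step 1, both terms on the right are negligible. Hence $A\xi\approx0$. Moreover, if both sets have visible mass, every edge inside either set is negligible.

*Step 3: a visible edge off the cycle.* Suppose that $G'$ as in Step 2 has a visible edge $\{a_1,a_2,a_3\}$ lying on no cycle of $G'$. Partition $S$ into sets $V_i\ni a_i$ so that every other member of $G'$ lies within one part. Either all other edges are negligible, or we may assume that $V_1$ contains a visible edge. In the second case apply Step 2 to $V_1\setminus\{a_1\}$ and $V_2\cup V_3$. In both cases, all edges avoiding $a:=a_1$ are negligible.

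The members of $G$ containing $a$ split into groups that meet only at $a$. Each group is one edge, except for at most one $2$-cycle. Consider a group with a visible edge, and discard its negligible member if it has one.

If one edge $I=\{a,j,k\}$ remains, then $x_j^2\approx x_k^2\approx w_I$ by (3.2). Squaring the definition of $w_I$ gives $K_I^2x_a^2\approx1$.

If two edges $I=\{a,j,k\}$ and $I'=\{a,j,l\}$ remain, then $x_k^2\approx w_I$, so $w_I\approx K_I^2x_a^2x_j^2$. The same holds for $I'$. Since $x_j^2\approx w_I+w_{I'}$, we get $(K_I^2+K_{I'}^2)x_a^2\approx1$.

Two groups with visible edges would thus contradict (S3). So all edges are negligible except for one visible edge or one visible $2$-cycle.

*Step 4: the cycle.* The heaviest edge is visible by (3.2). Step 3 applies if some edge on no cycle is visible. It also applies if some cycle edge is negligible, after that edge is deleted. In the remaining case, $G$ has an $\ell$-cycle whose edges are uniformly visible, and all other edges are negligible. Let $G'$ be this cycle and write $w_r=w_{I_r}$. Since $x_{c_r}^2\approx w_r$,
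$$w_r\approx K_r^2x_{v_r}^2x_{v_{r+1}}^2.\tag{3.7}$$

If $\ell\ge5$, take $U_1=\{c_1,v_2,c_2,v_3,c_3\}$, and let $U_2$ consist of the other vertices of $G'$ except $v_1$ and $v_4$. Since $I_2\subset U_1$, this contradicts Step 2.

If $\ell=4$, take $U_1=\{c_1,v_2,c_2\}$ and $U_2=\{c_3,v_4,c_4\}$. The coordinates $v_1$ and $v_3$ of $A\xi\approx0$ give
$$\mu(U_2)w_1\approx\mu(U_1)w_4,\qquad\mu(U_2)w_2\approx\mu(U_1)w_3 .$$
So $w_1w_3\approx w_2w_4$. By (3.7), $|K_1K_3|\approx|K_2K_4|$, contradicting (S3).

We have found a family $F$ of visible edges, consisting of one edge or a cycle of length $2$ or $3$, outside which all weights are negligible. Let $V$ be its vertex set. By (3.2), $x_i\approx0$ for $i\notin V$.

For a $3$-cycle, (3.2) and (3.7) give the linear system $K_{r-1}^2x_{v_{r-1}}^2+K_r^2x_{v_{r+1}}^2\approx1$. Its determinant has visible modulus $2K_1^2K_2^2K_3^2$, and its exact solution is (3.1) with $K$ in place of $J$. In the other two cases, the relations in Step 3 give the moduli of Definition 3.1 directly. Giving these moduli the signs of $x$, we obtain $y\approx x$ such that $y/\lambda$ is an elementary solution on $F$.

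*Step 5: the Hessian on $V$.* Every triple $I\notin F$ with $|I\cap V|\ge2$ has $K_I\approx0$. Indeed, if $F$ is a cycle, no such triple is an edge, by (S4). If $F$ is one edge, at most one such triple is an edge, say $I=\{a,a',k\}$ with $k\notin V$. Then (3.6) gives $0\approx x_k=\partial_kf(x)\approx K_Ix_ax_{a'}$.

It follows that
$$\nabla^2f(y)\approx M_F\oplus Q,\qquad Q_{jk}=\sum_{a\in V:\ \{a,j,k\}\text{ an edge}}K_{ajk}\,y_a\quad(j,k\notin V),$$
where $M_F$ is the Hessian of $h_F/\lambda$ at $y$, restricted to $V$. The restriction of $M$ to $V$ is also $\approx M_F$. Thus $M_F$ has bounded entries, $M_Fy=2y$, and its other eigenvalues are at most $1$ up to a negligible error.

We claim that $|\det(\mathrm{Id}-M_F)|$ is visible. For one edge it equals $4$. For a cycle, the block of $\mathrm{Id}-M_F$ on the vertices $c_r$ is the identity. Its Schur complement is the Hessian of
$$\tfrac12\sum_ru_r^2-\tfrac12\sum_rK_r^2u_r^2u_{r+1}^2$$
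at $u_r=y_{v_r}$, which has zero diagonal. Its determinant has modulus $4$ for $\ell=2$ and $16\prod_rK_r^2y_{v_r}^2$ for $\ell=3$. This proves the claim. Hence the eigenvalues of $M_F$ on $y^\perp$ lie below $1$ by a visible amount.

*Step 6: the Hessian off $V$.* By (S4), each nonzero block of $Q$ has one of two forms. It may be a single pair coming from one edge $I=\{a,j,k\}$, with norm $|K_Iy_a|$. If $F$ is one edge, it may also be a path of two pairs coming from edges $I,I'$, with norm $(K_I^2+K_{I'}^2)^{1/2}|y_a|$. In both cases the norm is the largest eigenvalue. By (S3), its logarithm has modulus at least $n^{-13}$.

Suppose a block has norm above $1$, and hence at least $1+n^{-13}$. We show that it agrees with the corresponding block of $M$ up to a negligible error. Triples meeting $V$ have polynomially bounded $K_I$ by Lemma 3.6, so replacing $y$ by $x$ in their contributions is harmless. It remains to consider edges disjoint from $V$ with two vertices in the block.

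For a path, there is no such edge by (S4). For a single pair, $|y_a|\le1$ gives $|J_I|\ge\lambda\ge n^{-2}b$. By (S2), every other triple $\{j,k,l\}$ then has $|K_{jkl}|\le n^5$, and $K_{jkl}x_l\approx0$ for $l\notin V$.

So the two blocks agree. Since $x\approx0$ on the block, this contradicts $A\succeq0$. We conclude that $\|Q\|_{\rm op}\le\exp(-n^{-13})$, which together with Step 5 proves (3.5).

Finally, suppose $F=\{I\}$. An edge $I'$ meeting $I$ in one vertex has $|J_{I'}/J_I|\le\|Q\|_{\rm op}<1$. Every other triple meeting $I$ has a negligible coefficient. So $I$ is locally dominant, and $y\in\lambda\mathcal Y$ in all cases. ∎

### 3.4 Uniqueness

A tiny coordinate multiplied by a very large coupling can change the Hessian by order one. So (3.5) does not by itself give concavity near $y$. We use instead the fact that the Hessian of a cubic form is linear.

*Proof of Proposition 3.4.* The set $\mathcal Y$ is finite, and it is nonempty because the largest triple is a locally dominant edge. Let $y(x)$ minimize $|x-\lambda(x)y|$ over $\mathcal Y$.

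If the proposition fails for every $\kappa$, we obtain a sequence of counterexamples with $\kappa\to\infty$. By Proposition 3.8, the distance bound cannot fail along a subsequence. So, along a subsequence, there are local maxima $x\ne x'$ with $y(x)=y(x')$.

Apply Proposition 3.8 to both. With $\lambda=\lambda(x)$ and $\lambda'=\lambda(x')$, we get $\lambda/\lambda'\approx1$ and
$$z:=(\lambda/\lambda')\,x'\approx x\approx y,$$
where $y$ satisfies (3.5) for $f=h/\lambda$.

Write $M(u)=\nabla^2f(u)$. This is linear in $u$ and satisfies $M(u)u'=M(u')u$. We have $M(x)x=2x$ and $M(z)z=2z$. Both $A$ and $A'=\mathrm{Id}+x'x'^T-M(z)$ are positive semidefinite with trace $n+1$.

Put $d=x-z\ne0$. Expanding gives
$$(M(x)+M(z))\,d=2d,\qquad\langle d,M(x)d\rangle=2\langle x,d\rangle .\tag{3.8}$$
Since $\|M(x)\|_{\rm op}\le2n$, the second identity gives $|\langle x,d\rangle|\le n|d|^2$. Since $\langle z,d\rangle=\langle x,d\rangle-|d|^2$, also $|\langle x',d\rangle|\le2n|d|^2$. The first identity now gives
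$$\langle d,Ad\rangle+\langle d,A'd\rangle=\langle x,d\rangle^2+\langle x',d\rangle^2\le5n^2|d|^4 .$$
Therefore $|Ad|$ and $|A'd|$ are $O(n^{3/2}|d|^2)$. The same bound holds for
$$M(d)d=(A'-A)d+\langle x,d\rangle x-\langle x',d\rangle x' .$$
Thus the unit vector $u=d/|d|$ satisfies $|M(u)u|=O(n^{3/2})$ and $\langle u,y\rangle\approx0$. Using (3.8) once more,
$$1=\Big\langle u,M\Big(\frac{x+z}2\Big)u\Big\rangle=\langle u,M(y)u\rangle+\Big\langle\frac{x+z}2-y,\ M(u)u\Big\rangle\approx\langle u,M(y)u\rangle .$$
This contradicts (3.5). ∎

## 4. Extension to the heavy-tailed model

### 4.1 Counting unions of routes

We use Finner's inequality [4] in the following form. If $g_1,\dots,g_k$ are nonnegative functions of independent variables, and each variable enters at most $r$ of them, then
$$\mathbb E\prod_jg_j\le\prod_j\big(\mathbb Eg_j^r\big)^{1/r}.\tag{4.1}$$

**Proposition 4.1.** *For every $\kappa\ge20$ there is $\alpha_0(\kappa)>0$ such that the following holds with high probability when $\alpha<\alpha_0(\kappa)$ and $b=b_{n,2}$. The array $(J_I)_{|I|=3}$ is $\kappa$-sparse and has at most $\sqrt n/8$ cycles of length $2$ or $3$.*

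*Proof.* Assume $100\kappa\alpha<1$. By (2.1), the number of triples in (S1) at a given vertex is binomial with mean $n^{\alpha+o(1)}$, so a union bound gives (S1). The expected number of violations of (S2) is $n^{-\alpha+o(1)}$. Since $\log|J|$ has a bounded density, each of the $O(n^{12})$ conditions in (S3) fails with probability $O(n^{-13})$. The expected number of cycles of length $2$ or $3$ is at most $n^{3\kappa\alpha+o(1)}$. It remains to prove (S4). Below, $C$ denotes absolute constants.

*Step 1: reduction to patterns of bounded degree.* Suppose a connected union of at most $50$ routes has rank at least two. Build it one edge at a time, growing each route as an interval from an edge that meets the part already built. Each new edge raises the rank by at most two. So at some stage we have a connected union $G$ of at most $50$ routes with rank $2$ or $3$.

If $G$ has $e$ edges, it has at most $2e-1$ vertices. A route with $k$ edges at one vertex has rank at least $k-2$, so all degrees in $G$ are at most $\Delta=250$. All but at most $50$ edges of $G$ are open at some vertex, and for each of these we choose one such vertex as its *owner*. Finally, $G$ contains a route with at least $e/50$ edges.

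A *pattern* records the isomorphism type of $G$, the owners, and the edge sequence of this long route. The incidence graph is a tree on at most $3e$ nodes with at most three incidences added, and its degrees are bounded. So there are at most $C^e$ patterns with $e$ edges. Each has at most $n^{2e-1}$ embeddings in $[n]$. Fix an embedded pattern.

*Step 2: a change of measure.* Put $N=\binom n2$. The *marks* $t_I=N\bar F(|J_I|)$ are independent and uniform on $[0,N]$, and almost surely determine the moduli. The edges are the triples with mark at most $\tau=N\bar F(n^{-\kappa}b)=n^{\kappa\alpha+o(1)}$. By Potter's bound, for large $n$, any two edges with $t_I\le t_{I'}$ satisfy
$$\frac{|J_{I'}|}{|J_I|}\le\phi\Big(\frac{t_I}{t_{I'}}\Big),\qquad\phi(u)=\min\big\{1,((1+\alpha)u)^{1/(2\alpha)}\big\}.$$
Put $m=12\Delta+2$ and assume $\alpha\le1/(2m)$. Then $\phi(u)\le2u^m$. Also, $\phi(u)\to0$ as $\alpha\to0$ for each $u<1$.

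Let $\mathbb Q$ be the product law under which the marks of the members of $G$ have density proportional to $(1+t)^{-2}$ on $[0,\tau]$, and the other marks are unchanged. For each vertex $i$ of $G$, put
$$g_i=\prod_{I\text{ owned by }i}(1+t_I)^2\,\mathbf 1\{I\text{ is open at }i\}.$$
Let $\mathcal E$ be the event that the distinguished sequence is a route. The probability that the embedded pattern occurs is at most
$$N^{-e}(1+\tau)^{100}\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal E}\prod_ig_i\Big].\tag{4.2}$$

*Step 3: estimates at one vertex.* Let $s$ be the smallest mark of a triple at $i$ that is not in $G$, and let $Y=\sum_{I\ni i}\min\{1,t_I^{-2}\}$. For large $n$ we have $\mathbb Q(s>u)\le e^{-u/2}$. Also $\mathbb E_{\mathbb Q}Y^2\le C$, because $Y$ is a sum of independent variables in $[0,1]$ with total mean at most $\Delta+2$.

If $I$ is open at $i$ and $t_I>\max\{1,s\}$, then
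$$\delta<\sum_{I'\ni i:\ t_{I'}\ge t_I}2(s/t_{I'})^m\le2s^mt_I^{2-m}Y .$$
Since $i$ owns at most $\Delta$ edges and $m-2=12\Delta$, this gives $g_i^6\le C(1+s^{m-2}+s^mY)$. Hence $\mathbb E_{\mathbb Q}g_i^6\le C$. Each mark enters at most three of the $g_i$, so (4.1) gives
$$\mathbb E_{\mathbb Q}\prod_ig_i^2\le C^e.\tag{4.3}$$

Next let $s_1<s_2$ be the two smallest marks at $i$. The marks at $i$ are independent, and their densities sum to at most $2\Delta+1$. So for each $\epsilon>0$ there is $R\ge1$, depending only on $\epsilon$, such that
$$s_1\le R,\qquad Y\le R,\qquad s_2\ge(1+1/R)s_1$$
with $\mathbb Q$-probability at least $1-\epsilon$. On this event, the edges at $i$ other than the largest have total modulus at most
$$T_i\,\phi(s_1/s_2)^{1/2}\sum_{I\ni i}\min\{1,2(s_1/t_I)^2\}\le2R^3\,\phi\Big(\frac R{R+1}\Big)^{1/2}T_i .$$
This is at most $\delta T_i$ once $\alpha$ is small in terms of $\epsilon$. For such $\alpha$, we have $\mathbb Q(i\text{ is crowded})\le\epsilon$.

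*Step 4: long routes are unlikely.* Fix an integer $q$, and choose $\lfloor e/(50q)\rfloor$ disjoint blocks of $q$ consecutive edges in the distinguished sequence. An edge open at an uncrowded vertex is the largest edge there. So on $\mathcal E$, each block contains a crowded vertex or has decreasing marks.

For one block, this event has $\mathbb Q$-probability at most $3q\epsilon+1/q!$. This is at most $2/q!$ when $\alpha$ is small in terms of $q$. Each mark enters at most $3\Delta$ of the block events. By (4.1),
$$\mathbb Q(\mathcal E)\le(2/q!)^{\lfloor e/(50q)\rfloor/(3\Delta)} .$$
Combining this with (4.2), (4.3) and the Cauchy–Schwarz inequality, we get
$$\mathbb P(\text{(S4) fails})\le\frac{(1+\tau)^{100}}n\sum_{e\ge1}C^e\,(2/q!)^{\lfloor e/(50q)\rfloor/(6\Delta)} .$$
The constant $C$ does not depend on $q$ or $\alpha$, and $(q!)^{1/q}\to\infty$. We choose an absolute $q$ for which the series converges, and then choose $\alpha_0(\kappa)$. The bound is $n^{100\kappa\alpha-1+o(1)}$, which tends to zero. ∎

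### 4.2 Proof of the main theorems

*Proof of Theorem 1.5.* Given that $I$ is locally dominant, $(|J_I|,m_I)$ is distributed as the two largest of $|\mathcal B(I)|\sim\binom p2\binom n2$ independent copies of $|J|$. After division by $b$, these converge to the two largest points of a Poisson process on $(0,\infty)$ with intensity $\binom p2\alpha u^{-\alpha-1}du$. Consider the conditions
$$\eta b\le|J_I|\le b/\eta,\qquad m_I\le(1-2\eta)|J_I| .$$
The expected number of locally dominant sets violating them is therefore at most $(\epsilon_\eta+o(1))n^{p-2}$, where $\epsilon_\eta\to0$ as $\eta\to0$.

By Proposition 2.3, the expected number of sets that satisfy these conditions but lack a required local maximum is $\binom np\bar F(\eta b)\cdot o(1)=o(n^{p-2})$. Letting $\eta\to0$ proves the first assertion. Distinct poles are at distance at least $p^{-1/2}$, so the second follows from Lemma 2.2 with $t=\infty$. ∎

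*Proof of Theorem 1.3.* Take $\kappa$ from Proposition 3.4 and $\alpha_0=\alpha_0(\kappa)$ from Proposition 4.1. With high probability the local maxima inject into $\mathcal Y$, and each $x$ is within $2n^{-2}$ of $y(x)/|y(x)|$. Every member of $\mathcal Y$ has at most six nonzero coordinates, and at most $\sqrt n$ members come from cycles. This proves the two structural assertions.

It also gives
$$\mathcal N_{n,3}\le4\,\#\{\text{locally dominant triples}\}+\sqrt n=\big(\tfrac49+o_{\mathbb P}(1)\big)n$$
by Lemma 2.2, since $c_3=4/9$. Theorem 1.5 gives the matching lower bound. ∎

*Proof of Corollary 1.4.* By the counts just obtained, the injection misses only $o_{\mathbb P}(n)$ members of $\mathcal Y$. If $y(x)$ is an elementary solution on a single edge $I$, then $|y(x)|=\sqrt3/|J_I|$. Hence $h(x)=\lambda(x)/3=3^{-3/2}|J_I|(1+O(n^{-2}))$. Now apply Lemma 2.2. ∎

## Appendix A. Proofs of technical lemmas

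*Proof of Lemma 2.1.* A multilinear form is harmonic, so its spherical Laplacian is $-p(n+p-2)h$. If $h(x)\le0$, then $h\le0$ near $x$ on the sphere, and $h$ is subharmonic there. By the strong maximum principle and analyticity, $h$ is constant on the sphere. Its mean is zero, so $h=0$, a contradiction. Thus $\lambda>0$.

The Lagrange condition and Euler's identity give $\nabla h(x)=\lambda x$ and $Mx=(p-1)x$. In particular $Ax=0$. The second-order condition says that $A\succeq0$ on $x^\perp$. ∎

*Proof of Lemma 2.2.* Put $D=|\mathcal B(I)|\sim\binom p2\binom n2$ and $\rho=1-\bar F(tb)$. The event $E_I$ that $I$ is locally dominant with $|J_I|\le tb$ has probability $\rho^D/D$, and $\rho^D\to\exp(-\binom p2t^{-\alpha})$. This gives the stated limit for the mean.

If $I'\in\mathcal B(I)\setminus\{I\}$, then $E_I$ and $E_{I'}$ are disjoint. Suppose instead that $I'\notin\mathcal B(I)$. A common member of $\mathcal B(I)$ and $\mathcal B(I')$ has at most two elements outside $I$, and one of them lies in $I'$. So $D':=|\mathcal B(I)\cup\mathcal B(I')|=2D-O(n)$.

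On $E_I\cap E_{I'}$, the largest modulus in the union belongs to $I$ or to $I'$. By exchangeability,
$$\mathbb P(E_I\cap E_{I'})=\frac{2\rho^{D'}}{D'D}=\big(1+O(1/n)\big)\,\mathbb P(E_I)^2 .$$
The mean tends to infinity, so Chebyshev's inequality completes the proof. ∎

## Appendix B. Mixtures with a quadratic term

*Proof of Theorem 1.6.* Put $f_n(x)=H_n(\sqrt n\,x)/n$. Its coefficients of degree $p$ are $\gamma_pJ_I/b_{n,p}$. Ranked by modulus, they converge jointly to
$$K_{p,k}=\pm\gamma_p\Gamma_{p,k}^{-1/\alpha},$$
where the $(\Gamma_{p,k})_{k\ge1}$ are independent unit-rate Poisson processes and the signs are independent and uniform [10].

As in [6], any fixed number of the largest coefficients have disjoint supports with high probability, because their positions are uniform. By Karamata's theorem, the coefficients of modulus below $\epsilon$ have expected sum of squares $O(\epsilon^{2-\alpha})$. So, after relabelling the $n$ coordinates inside $\mathbb N$, the coefficient array converges in law in $\ell^2$ to that of
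$$f(x)=\sum_{p,k}K_{p,k}\,x_{I_{p,k}},$$
where the $I_{p,k}$ are disjoint sets with $|I_{p,k}|=p$.

By Skorokhod's theorem we may assume almost sure convergence. Then $f_n\to f$ together with the first two derivatives, uniformly on bounded subsets of $\ell^2(\mathbb N)$. The map $\nabla f$ sends the unit ball to a relatively compact set, since it is a uniform limit of bounded maps with finite-dimensional range.

Let $x_n$ be any local maxima of $f_n$, with $\nabla f_n(x_n)=\lambda_nx_n$. The second-order condition bounds the second eigenvalue of $\nabla^2f_n(x_n)$ by $\lambda_n$. At every point, $\nabla^2f$ has the eigenvalues $|K_{2,1}|$ and $|K_{2,2}|$. Hence $\liminf\lambda_n\ge|K_{2,2}|>0$. It follows that $x_n=\nabla f_n(x_n)/\lambda_n$ is relatively compact. Every limit point $x$ is a unit vector satisfying, for some $\lambda>0$,
$$\nabla f(x)=\lambda x,\qquad\nabla^2f(x)\preceq\lambda\,\mathrm{Id}\ \text{ on }x^\perp.\tag{B.1}$$

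If $x$ is nonzero on a block $I=I_{p,k}$, then $\lambda x_i^2=K_{p,k}x_I$ for all $i\in I$. Moreover, $x|_I$ is an eigenvector of $\nabla^2f(x)$ with eigenvalue $(p-1)\lambda$. Suppose $x$ is nonzero on two blocks. A combination of the two eigenvectors that is orthogonal to $x$ violates (B.1), unless both blocks have degree two. In that case both coefficients have modulus $\lambda$, which has probability zero.

So $x$ is a pole of one block, and $\lambda=|K_{p,k}|p^{-(p-2)/2}$. The nonzero eigenvalues of $\nabla^2f(x)$ on $x^\perp$ are $-\lambda$ and the numbers $\pm|K_{2,j}|$ from the other quadratic blocks. Almost surely, the solutions of (B.1) are therefore the two poles of $I_{2,1}$ and the poles of those blocks with $p\ge3$ and
$$|K_{p,k}|\,p^{-(p-2)/2}>|K_{2,1}| .\tag{B.2}$$

There are finitely many such poles, and each is a nondegenerate local maximum of $f$. By the implicit function theorem, each has a neighbourhood in the unit sphere of $\ell^2$ containing exactly one critical point of $f_n$ for large $n$. This point is a local maximum. It lies in the span of the $n$ original coordinates because its multiplier is positive. By the compactness above, $f_n$ has no other local maxima for large $n$.

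Finally, (B.2) reads $\Gamma_{p,k}<(\gamma_p/\gamma_2)^\alpha p^{-\alpha(p-2)/2}\,\Gamma_{2,1}$. Taking $E=\Gamma_{2,1}$ gives the stated law. ∎
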